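# Fresh Rather Than Clean: Near-Tight Minimax Rates for Unified Backdoor and Adversarial Defense with Extra Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backdoor defenses commonly ask for an extra dataset that is guaranteed to be clean. Niu et al. found empirically that a partly poisoned one can suffice, and that one procedure can give both backdoor and adversarial robustness. We determine what extra data is worth for this goal, in the worst case over classes of VC dimension $d$, perturbation sets and robustly realizable distributions.

An attacker sees $n$ training examples of $b$ bits each and replaces an $\eta$ fraction. The defender also has $n_v$ *verified* examples, which are clean but were seen by the attacker, and $n_f$ *fresh* examples, which are drawn after the attack and may then be poisoned too. For $d,n_v,n_f\le n$, $\eta\le 1/8$ and $b\gtrsim\log^2 n$, the minimax expected robust error is, up to logarithmic factors,

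$$\min\Bigg\{1,\ \frac d{n_v},\ \eta+\frac dn+\min\bigg\{\eta d,\ \sqrt{\frac{\eta d}{n_f+n/b}}\bigg\}\Bigg\}.$$

In the last term, one fresh example is worth $b$ training examples, even if it is unlabeled. Verified examples improve the rate only when it is better to train on them alone. The lower bound holds for $\ell_\infty$ and $\ell_2$ balls on three-level images, with a trigger fixed before training. The upper bound is statistical, and its defense is not computationally efficient.

## 1 Introduction

A classifier can be attacked at two moments. An adversarial attack perturbs its inputs after training. A backdoor attack first poisons the training data and later activates the damage with a trigger.

Niu, Sun, Miao, Jin and Hua [1] argue that the two threats should be treated together. Their Progressive Unified Defense fine-tunes student models on adversarial examples, averages them into a teacher, and filters data by comparing predictions with those of the infected model. Earlier repair methods need a clean extra dataset, while theirs runs on a subset of the poisoned training set.

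This leaves a basic question open: *what extra data does a unified defense need, and how much?*

Each threat is well understood alone. For a class of VC dimension $d$, the error is $\tilde O(d/n)$ with test-time perturbations and no poison [10, 11]. It is $O(\eta)+\tilde O(d/n)$ with poison and no perturbations [12, 13]. Neither bound needs extra data or depends on the size of an input. Under the combined threat both matter.

Our results hold in the worst case over classes and perturbation sets, under the parameter conditions in the abstract. The contributions are:

1. **A lower bound for every defense** (Theorem 1). A poisoned example can encode enough about the clean sample to hide a backdoor from it. A verified set that the attacker has seen does little to expose this.
2. **A defense that matches the bound up to logarithmic factors** (Theorem 2). It uses fresh data without labels and tolerates poison in it. Thus triggers fixed in advance and fully adaptive adversarial examples have the same minimax rate, up to those factors.
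3. **The price of having no fresh data** (Corollary 2). For large $d$ and small $\eta$, robust error $O(\eta)$ takes $\tilde\Theta(db/\eta)$ examples. Only $\tilde O(d/\eta)$ are needed if the data arrive in two batches and the first is poisoned before the second is drawn.

## 2 Related Work

### 2.1 Backdoor Attack and Defense

Triggers range from fixed patches [2] to input-aware perturbations [3]. Repair methods such as [4, 5] assume a small clean dataset. In the protocol followed in [1], it is sampled from the training data, to which the attacker has access. Our verified set models this situation.

Manoj and Blum [6] relate backdoor filtering to robust generalization. Khaddaj et al. [7] argue that a backdoor can be indistinguishable from a natural feature, and our construction makes such a symmetry exact. The undetectable backdoors of Goldwasser et al. [8] rest on computational assumptions, which we do not need.

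### 2.2 Adversarial Attack and Defense

Montasser, Hanneke and Srebro [9] showed that VC classes are robustly learnable, although robust empirical risk minimization can fail. Montasser [10] obtained sample complexity linear in $d$ by bagging, and Hanneke and Shaeiri [11] obtained optimal rates. Our bagging lemma is a weak form of the result in [10], and we claim no novelty for it.

### 2.3 Adaptive Poisoning and Trusted Data

Our training-time attacker is the nasty-noise adversary [12, 13, 14]. Subsampling and voting is a standard protection. It gives the optimal rate $\Theta(\eta d)$ against instance-targeted poisoning [15], and our $\eta d$ upper bound uses the same argument. Selecting from a list with trusted data is the semi-verified model of Charikar, Steinhardt and Valiant [16]. We separate two properties of trusted data: being clean, and being unseen.

Blanc and Valiant [17], extending [18], show that an attacker who sees the sample costs at most a polynomial overhead compared with an oblivious one. Their lower bound involving the logarithm of the domain size concerns their subsampling reduction rather than an explicit task. Explicit separations are known for Gaussian mean testing [19] and for distribution learning on an infinite domain [20]. Corollary 2 gives classification problems where the overhead for every algorithm is, up to lower-order logarithms, the logarithm of the domain size.

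### 2.4 Connections between Adversarial and Backdoor Attacks

The theorem in [1] shows that, for a linear model under margin assumptions, adversarial perturbations have a substantial component along the trigger. It does not bound the error of a defense. To our knowledge, the trade-off among poisoned, verified and fresh data under the combined threat has not been determined before.

## 3 The Connection between Backdoor and Adversarial Attacks

### 3.1 Preliminaries

#### 3.1.1 Untargeted Adversarial Attack

A *problem* consists of:

- an input space $\mathcal X$ and a finite label set $\mathcal Y$;
- perturbation sets $U(x)\subseteq\mathcal X$ with $x\in U(x)$;
- a class $\mathcal H$ of classifiers;
- a set $\mathcal Z\subseteq\mathcal X\times\mathcal Y$ of possible clean examples, with $|\mathcal Z|\le 2^b$.

The error sets $\{(z,y):h(z)\ne y\}$, $h\in\mathcal H$, have VC dimension at most $d$. For binary labels this is the VC dimension of $\mathcal H$. The defender knows the problem and all numerical parameters.

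For a distribution $D$ on $\mathcal Z$, the robust risk is

$$R_D(h)=\Pr_{(x,y)\sim D}\big[\exists z\in U(x):h(z)\ne y\big].$$

We write $R_S$ for its empirical version on a sample $S$. Put $\mathrm{opt}(D)=\inf_{h\in\mathcal H}R_D(h)$, and call $D$ *realizable* if $\mathrm{opt}(D)=0$.

#### 3.1.2 Backdoor Attack

The data are generated in three steps.

1. A training set $S\sim D^n$ and a verified set $V\sim D^{n_v}$ are drawn independently.
2. The attacker sees $D,S,V$ and replaces at most $\eta n$ entries of $S$, producing $T$. It also fixes a trigger map $\tau$ with $\tau(x)\in U(x)$.
3. A fresh set $F\sim D^{n_f}$ is drawn independently. The attacker sees it and may replace at most $\eta n_f$ entries.

The *backdoor risk* is $R_D^\tau(h)=\Pr[h(\tau(x))\ne y]$. It never exceeds $R_D(h)$.

#### 3.1.3 Backdoor Defense

The defender receives $T$, $V$ and the possibly modified $F$. It may use private randomness and output any classifier. In particular, it may train an infected model on $T$ and repair it with a subset of $T$.

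We allow four versions of the game: $F$ may be labeled or unlabeled, and it may be open to poisoning or guaranteed clean. Let $n_c=n_v+n_f$ if $F$ is both labeled and guaranteed clean. Otherwise let $n_c=n_v$.

Throughout, $c$ and $C$ denote positive absolute constants, $\log$ is in base 2, and division of a positive number by zero gives $\infty$. We assume

$$n\ge2,\qquad 1\le d\le n,\qquad n_v,n_f\le n,\qquad 0<\eta\le\tfrac18,\qquad b\ge C_0\log^2 n, \tag{1}$$

where $C_0$ is a sufficiently large constant. Define

$$\Delta(b)=\min\bigg\{\eta d,\sqrt{\frac{\eta d}{n_f+n/b}}\bigg\},\qquad \Phi(b)=\min\Big\{1,\ \frac d{n_c},\ \eta+\frac dn+\Delta(b)\Big\}. \tag{2}$$

### 3.2 Key Observations

Suppose each class is a union of $k$ subpopulations, each marked by a *key*. The attacker forges one more. The forged subpopulation is close to half of the opposite class, so the defender must reject it to be robust.

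The attacker has seen the sample, so it can choose the forged key to be far from every *sampled* point of the opposite class. This takes roughly one bit of key per point, up to a logarithmic factor. The forgery then looks exactly like the genuine subpopulations.

A fresh example has a constant chance of lying close to the forgery and exposing it. A verified example only shows that its own key is genuine, which eliminates one suspect out of $k+1$.

Now repeat this in $s$ groups of total mass $\gamma$. The class has dimension $sk$, and the poisoning rate is about $\gamma/k$. The forgeries stay hidden if a typical group has no fresh example and at most about $b$ training examples. The resulting constraints are

$$sk\le d,\qquad \gamma\lesssim\eta k,\qquad \gamma\,(n_f+n/b)\lesssim s.$$

They allow $\gamma\approx\Delta(b)$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Assume (1). Fix $q\in\{2,\infty\}$ and any version of the game. There is a binary problem with $\mathcal X=[0,1]^p$, $p=\lfloor b/2\rfloor$, and clean inputs in $\{0,\frac12,1\}^p$, in which $U(x)$ is a closed $\ell_q$ ball of fixed radius intersected with $\mathcal X$, such that the following holds. For every defender there are a realizable $D$ and an attacker with*

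$$\mathbb E\,R_D^\tau(\hat h)\ \ge\ c\,\Phi(b/\log n)\ \ge\ \frac{c\,\Phi(b)}{\sqrt{\log n}}.$$

The proof is in Appendix A. In the main construction, one fixed classifier labels all clean inputs and all poisons correctly. The attack is therefore clean-label, and giving the defender that perfectly accurate classifier does not help.

The trigger is input-aware and swaps the two labels. Choosing one target label at random and triggering only the other class loses a factor of two.

## 4 A Unified Defense Method

### 4.1 Students and Teachers

The *student* of a sample is a minimizer of the empirical robust risk over $\mathcal H$, chosen by a fixed rule.

Given a sample of size $N$ and an integer $m\le N$, train one student on each of its $N^m$ sequences of $m$ entries, with repetitions allowed. The *$m$-teacher* is the plurality vote of these students. Unlike the teacher in [1], it averages predictions rather than weights.

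### 4.2 Overview of the Defense

The defense makes a list of teachers from random subsamples, as in RANSAC [21]. Some subsample is likely to be free of poison. The difficulty is to recognize a good teacher, because a poisoned teacher may have been tailored to pass a test on the training set.

Fresh data solves this because the list does not depend on it. Labels are supplied by the infected model, in the spirit of prediction consistency [1] and robust self-training [22]. Without fresh data, we use the fact that a teacher trained on few poisons has received few bits from the attacker.

**Algorithm 1.** Put $N=\max\{n_f,n/b\}$. Replace any entry of $T$ outside $\mathcal Z$ by a fixed element of $\mathcal Z$.

- **Step 1.** If $d/n_c\le\eta+d/n+\Delta(b)$, return the $n_c$-teacher of the clean labeled examples.
- **Step 2.** If $\eta dN<1$, return the $m$-teacher of $T$, with $m=\min\{n,\lfloor1/(8\eta)\rfloor\}$.
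- **Step 3.** Set
 $$m=\min\Big\{\lfloor n/2\rfloor,\ \big\lceil\sqrt{dN\log n/\eta}\,\big\rceil\Big\},\qquad L=\lceil2e^{2\eta m}\ln n\rceil.$$
 Draw $I_1,\dots,I_L$ independently and uniformly from $[n]^m$. Let $G_j$ be the $m$-teacher of $T_{I_j}$.
- **Step 4.** If $n_f<n/b$, return a $G_j$ that minimizes $R_T$.
- **Step 5.** Otherwise, let $f\in\mathcal H$ minimize the ordinary error on $T$. Return a $G_j$ that minimizes the number of received fresh inputs $x$ for which $G_j(z)\ne f(x)$ at some $z\in U(x)$.

**Theorem 2.** *Assume (1). For every problem, version of the game, distribution $D$ and attacker, Algorithm 1 satisfies*

$$\mathbb E\,R_D(\hat h)\le C\big(\mathrm{opt}(D)+\Phi(b)\log n\big).$$

*Steps 3–5, run on their own, satisfy*

$$\mathbb E\,R_D(\hat h)\le C\bigg(\mathrm{opt}(D)+\eta+\frac{d\log n}{n}+\sqrt{\frac{\eta d\log n}{N}}+\frac{\log n}{N}\bigg). \tag{3}$$

The proof is in Appendix B.

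## 5 Comparison of Defense Settings

By Theorems 1 and 2, $\Phi(b)$ is the realizable minimax rate up to logarithmic factors, for both backdoor risk and robust risk.

### 5.1 With an Extra Dataset

The following is immediate from (2).

**Corollary 1.** *Let $3\eta\le\delta<\min\{1,\eta d\}$ and $n_c<d/\delta$. Then $\Phi(b)\le\delta$ requires*

$$n\ge d/\delta\qquad\text{and}\qquad n_f+n/b\ge\eta d/\delta^2.$$

*These conditions are sufficient when their right sides are multiplied by 3 and 9, respectively.*

Suppose the training set meets the first condition but falls well short of the second. About $\eta d/\delta^2$ fresh examples close the gap, even if they are unlabeled and partly poisoned. A verified set must have size about $d/\delta$. This is larger by a factor $\delta/\eta$, and is enough to learn from scratch.

### 5.2 Without an Extra Dataset

**Corollary 2.** *There is an absolute constant $\kappa$ with the following property. Let $\lambda=\log(db/\eta)$, and suppose $d\ge C$, $\eta\le1/C$ and $b\ge C\lambda^2$. Consider realizable distributions and no extra data.*

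*(a) On every problem, $O(db\lambda/\eta)$ examples suffice for expected robust risk $\kappa\eta$.*

*(b) For each $n$ with $d\le n\le c\,db/(\eta\lambda)$, some problem forces every defender to have expected backdoor risk above $\kappa\eta$.*

*(c) On every problem, $O((d/\eta)\log(d/\eta))$ examples suffice for expected robust risk $\kappa\eta$ if they come in two equal batches, each $\eta$-poisoned, and the first is poisoned before the second is drawn. The same holds for i.i.d. data from a distribution within total variation distance $\eta$ of $D$.*

*Proof.* Since $N\le n$, the AM–GM inequality bounds (3) by $C(\eta+d\log n/N)$. Taking $N=n/b$ proves (a). Using the second batch as the fresh set gives $N=n$ and proves the first claim of (c).

For i.i.d. contaminated data, couple each example independently with a clean one and split the sample into two halves of size $n$. With probability at least $1-2/n$, each half has at most a fraction $6\eta+(\log n)/n$ of changed entries. The two-batch bound then applies.

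These bounds fix $\kappa$. For (b), Theorem 1 gives risk at least a constant times $\min\{1,\eta d,\sqrt{\eta db/(n\log n)}\}$. This exceeds $\kappa\eta$ for suitable $C$ and $c$. ∎

## 6 Conclusion

The finding of [1] that the extra dataset need not be clean has a minimax counterpart. Above the noise floor $\eta$, extra data reduces the cost of the combined threat because the attacker had not seen it when poisoning the training set.

The lower bound is a worst-case statement. Classes whose robust loss converges uniformly can be easier, and our poisons change the inputs by more than the test-time radius. The defense needs exact robust minimization and exponentially many students. Closing the logarithmic gap and finding efficient defenses for particular classes remain open.

## Appendix A: Proof of Theorem 1

We use the following Chernoff bound for a binomial variable $X$:

$$\Pr[X\ge a]\le2^{-a}\qquad\text{whenever }a\ge6\,\mathbb EX. \tag{4}$$

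We work in $[-1,1]^p$ with clean inputs in $\{-1,0,1\}^p$, which is an affine rescaling of the stated domain. Note that $2\cdot3^p\le2^b$. Set

$$t=\lceil\log(10^6n^5)\rceil,\qquad M_0=\lfloor p/(45t)\rfloor,\qquad M=\min\{M_0,6n\}.$$

By (1), $M\ge\log(200n)$ and $M_0\ge cb/\log n$.

**Proposition 1.** *Let $s,k\ge1$ be integers with $sk\le d$, and let*

$$0<\gamma\le\min\Big\{1,\ \frac{\eta k}{100},\ \frac{sM}{6n},\ \frac s{10n_f},\ \frac{sk}{10n_v}\Big\}. \tag{5}$$

*Some problem of the kind in Theorem 1 forces expected backdoor risk at least $\gamma/6$, even if $F$ is labeled and clean.*

Sections A.1–A.3 prove the proposition.

### A.1 The Images and the Class

Let $P=(k+2)M\le18n^2$. A *serial* is an element of $[P]$, and a *key* is an $M$-subset of $[P]$. A *formal example* $(g,y,K,u)$ consists of a group $g\in\{0,\dots,s\}$, a label $y\in\{+,-\}$, a key $K$ and a serial $u$. Its *type* is $(g,y)$.

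We store keys in Bloom filters [23]. Given maps $\pi_1,\dots,\pi_t:[P]\to[2M]$, let $E_r(K)$ be $\pi_r(K)$, padded to size $M$ with the smallest unused elements. Define two vectors indexed by $[t]\times[2M]$:

- $\phi(K)_{r,a}$ is $1$ if $a\in E_r(K)$, and $-1$ otherwise;
- $\psi(u)_{r,a}$ is $1$ if $a=\pi_r(u)$, and $0$ otherwise.

Call $K$ *good* if each $u\notin K$ has $\pi_r(u)\notin E_r(K)$ for some $r$. A good key can be recovered from $\phi(K)$.

For independent uniformly random maps, a fixed key is bad with probability at most $P2^{-t}$. Also, $\psi$ fails to be injective with probability at most $P^22^{-t}<1/2$. By Markov's inequality, we can fix maps for which $\psi$ is injective and at most a fraction $2P2^{-t}$ of the keys are bad.

Choose distinct identifiers $\iota(g)\in\{\pm1\}^t$.

**The case $q=\infty$.** Take radius $\epsilon=1/2$ and

$$x(g,+,K,u)=(\iota(g),\phi(K),\psi(u)),\qquad x(g,-,K,u)=(\iota(g),\psi(u),\phi(K)).$$

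**The case $q=2$.** Append a block of length $W=40Mt$. It is zero for negative examples. For positive examples it is a codeword in $\{\pm1\}^W$ that encodes $(g,\phi(K))$, with distinct codewords at Hamming distance at least $W/3$. At most $2^{3Mt}$ codewords are needed, and the Gilbert–Varshamov bound supplies $2^{0.08W}$. Define $\epsilon$ by

$$4\epsilon^2=W+2(2M-1)t.$$

In both cases the length is at most $45Mt\le p$, and we pad with zeros.

**Lemma 1.** *Let $x=x(g,+,K,u)$ and $x'=x(g',-,K',u')$.*

1. *If $g=g'$, $u\in K'$ and $u'\in K$, then $\|x-x'\|_q\le2\epsilon$.*
2. *If $g\ne g'$, or if $K$ is good and $u'\notin K$, then $\|x-x'\|_q>2\epsilon$.*
3. *The sets $A(g,K)=\bigcup_uU(x(g,+,K,u))$, for good $K$, are pairwise disjoint.*

*Proof.* The vectors $\phi(K)$ and $\psi(u')$ differ by exactly 1 in the $(2M-1)t$ coordinates where $\psi(u')$ vanishes. At $(r,\pi_r(u'))$ they differ by 0 if $\pi_r(u')\in E_r(K)$, and by 2 otherwise. The same holds for $\phi(K')$ and $\psi(u)$. Distinct identifiers differ by 2 in some coordinate. These facts give parts 1 and 2 in both norms.

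For part 3, take positive examples with good keys and distinct pairs $(g,K)$. Their $\ell_\infty$ distance is 2. In the case $q=2$, their squared distance is at least $4W/3>4\epsilon^2$. ∎

Let $\mathcal H$ consist of the classifiers that output $+$ exactly on a union of at most $sk$ of these sets. The points of a shattered set must lie in distinct sets $A(g,K)$, and one classifier must cover them all. Hence the VC dimension is at most $sk\le d$.

### A.2 The Distribution and the Attack

For each $g\in[s]$ and label $y$, independently choose a uniformly random family $\mathcal K_{g,y}$ of $k$ pairwise disjoint keys. These are the *genuine* keys. Let $O_{g,y}$ be the set of $2M$ serials outside their union.

With probability $1-\gamma$, the distribution $D$ outputs a fixed negative example of group 0. Otherwise it chooses $g\in[s]$ and $y$ uniformly, and then independently chooses uniform $K\in\mathcal K_{g,y}$ and $u\in O_{g,-y}$.

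All genuine keys are good except with probability at most $2sk\cdot2P2^{-t}\le1/100$. When they are good, the embedding is injective on the support of $D$. Moreover, Lemma 1(2) shows that the classifier with positive region $\bigcup_g\bigcup_{K\in\mathcal K_{g,+}}A(g,K)$ has robust risk zero.

We first analyze an ideal experiment on formal examples, ignoring bad keys and the poisoning budget.

Say that *overflow* occurs if some type with $g\ge1$ appears more than $M$ times in $S$ and $V$ together. Each count has mean at most $n\gamma/s\le M/6$. By (4), overflow has probability at most $2s2^{-M}\le1/100$. On overflow the attacker does nothing. Otherwise it proceeds as follows.

**Forging.** For each $g\in[s]$ and $y$, let $Z_{g,y}\subseteq O_{g,y}$ be the set of serials carried by examples of type $(g,-y)$ in $S$ and $V$. Independently choose $K^*_{g,y}$ uniformly among the $M$-subsets of $O_{g,y}\setminus Z_{g,y}$.

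**Poisoning.** For each example in $S$ of a type $(g,y)$ with $g\ge1$, replace its key by $K^*_{g,y}$ independently with probability $1/(k+1)$.

**Triggering.** Write $K[i]$ for the $i$th smallest element of $K$. Let $z_g(K,K',i)$ be the midpoint of

$$x(g,+,K,K'[i])\qquad\text{and}\qquad x(g,-,K',K[i]).$$

By Lemma 1(1), this midpoint lies in the perturbation sets of both. For genuine $K$ and $K'$, the trigger acts by

$$(g,+,K,K^*_{g,-}[i])\mapsto z_g(K,K^*_{g,-},i),$$

$$(g,-,K',K^*_{g,+}[i])\mapsto z_g(K^*_{g,+},K',i).$$

It leaves all other inputs unchanged.

### A.3 The Defender Cannot Identify the Forgery

Fix a group $g\ge1$. Define the *view* to consist of:

- the formal examples in $T$, $V$ and $F$;
- the defender's random choices;
- all the unordered families $\overline{\mathcal K}_{g',y}=\mathcal K_{g',y}\cup\{K^*_{g',y}\}$;
- the forged keys of all groups other than $g$.

The view determines $\hat h$. Let $\mathcal B_y$ be the set of keys in $\overline{\mathcal K}_{g,y}$ carried by no example of type $(g,y)$ in $V$.

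**Lemma 2.** *Condition on a view with no overflow in which $F$ contains no example of group $g$. Then $(K^*_{g,+},K^*_{g,-})$ is uniform on $\mathcal B_+\times\mathcal B_-$.*

*Proof.* Verified examples carry genuine keys, so the pair lies in $\mathcal B_+\times\mathcal B_-$. Any such pair, together with the view, determines all genuine families. The joint probability of the pair and the view is a product of the following factors.

- The prior probability of the genuine families is a constant.
- Each example of group $g$ in $T$ or $V$ has its type and serial with probability $\gamma/(4sM)$. Indeed, its serial avoids all $k+1$ keys of the opposite label, so it is allowed whichever of them is forged.
- Each key of group $g$ in $V$ is genuine and has probability $1/k$.
- The forged key $K^*_{g,y}$ has probability $\binom{2M-|Z_{g,y}|}{M}^{-1}$. The view determines $Z_{g,y}$, since poisoning preserves types and serials.
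- Each key of group $g$ in $T$ has probability $1/(k+1)$. To see this, note that forging depends on $S$ only through types and serials. Given those and the forged keys, the keys in $T$ are independent, and each genuine key has probability $\frac1k\cdot\frac k{k+1}$.
- The remaining factors concern other groups, the fresh set and the defender's randomness. They do not involve the keys of group $g$.

No factor depends on the pair. ∎

Let $\theta(K,K')$ be the fraction of $i\in[M]$ with $\hat h(z_g(K,K',i))=+$. A test example of group $g$ has each label with probability $1/2$. Its serial lies in the forged key of the opposite label with probability $1/2$. Conditional on being in group $g$, it is therefore triggered and misclassified with probability

$$\Lambda_g=\frac1{4k}\bigg[\sum_{K\in\mathcal K_{g,+}}\big(1-\theta(K,K^*_{g,-})\big)+\sum_{K'\in\mathcal K_{g,-}}\theta(K^*_{g,+},K')\bigg].$$

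Set $\Lambda_g=0$ on overflow.

Let $\bar\theta$ be the average of $\theta$ on $\mathcal B_+\times\mathcal B_-$, and let $v_g$ be the number of examples of group $g$ in $V$. Restrict the two sums to $\mathcal B_+$ and $\mathcal B_-$. For any view as in Lemma 2,

$$\mathbb E[\Lambda_g\mid\text{view}]\ \ge\ \frac{(|\mathcal B_+|-1)(1-\bar\theta)+(|\mathcal B_-|-1)\bar\theta}{4k}\ \ge\ \frac{k-v_g}{4k}.$$

The fresh set meets group $g$ with probability at most $n_f\gamma/s\le1/10$. Also, $\mathbb Ev_g/k=n_v\gamma/(sk)\le1/10$. Thus $\Lambda=(\gamma/s)\sum_g\Lambda_g$ satisfies

$$\mathbb E\Lambda\ge\frac\gamma4\Big(1-\frac1{100}-\frac1{10}-\frac1{10}\Big)>0.19\,\gamma.$$

It remains to make the experiment legal. If a genuine key is bad, use the point mass on the fixed example of group 0 instead. If the poisoning exceeds its budget, leave $S$ unchanged. The expected number of replacements is at most $n\gamma/(k+1)\le\eta n/100$, so the latter event has probability at most $1/100$.

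Outside these two events, the backdoor risk is at least $\Lambda$. Since $\Lambda\le\gamma$, its expectation is at least $0.17\gamma\ge\gamma/6$. Averaging over the genuine keys gives a fixed realizable $D$ with this risk. This proves Proposition 1. ∎

### A.4 The Classical Terms

We adapt the standard arguments of [12, 24]. Take $d+1$ distinct sign vectors and radius $1/2$, so their balls are disjoint in either norm. Let the class consist of the classifiers whose positive region is a union of some of the first $d$ balls. Give each of the first $d$ points mass $\gamma/d$ and an independent uniform label. Give the last point the remaining mass and label $-$. Use the identity trigger.

With $\gamma=d/(12n)$ and no poisoning, each rare point is absent from all the data with probability at least $3/4$. The expected risk is at least $3\gamma/8$.

With $\gamma=\min\{\eta/100,d/(4n_c)\}$, overwrite every rare example in $S$ by the common one. Do the same in $F$ if it is open to poisoning. Each rare label then stays hidden with probability at least $3/4$. A budget is exceeded with probability at most $2/100$, so the expected risk is at least $(3/8-2/100)\gamma$.

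We obtain the lower bounds

$$c\,d/n\qquad\text{and}\qquad c\min\{\eta,d/n_c\}. \tag{6}$$

### A.5 Choosing the Parameters

Put

$$N'=n_f+n/M_0,\qquad w=\min\big\{1,\ d/n_c,\ \eta d,\ \sqrt{\eta d/N'}\big\}.$$

If $w<\eta$, then (6) already gives risk $cw$. Otherwise take

$$k=\lceil w/\eta\rceil,\qquad s=\lfloor d/k\rfloor,\qquad\gamma=w/100.$$

Then $k\le d$ and $k\le2w/\eta$. It follows that $sk\ge d/2$ and

$$s\ge\frac{\eta d}{4w}\ge\frac{wN'}4.$$

These inequalities imply (5). If $M=6n$, its third constraint is simply $\gamma\le s$. Proposition 1 now gives risk $w/600$.

Use whichever of the three problems gives the largest bound. Since $M_0\ge cb/\log n$, that bound is at least $c\,\Phi(b/\log n)$. Finally, $\Delta(b/\log n)\ge\Delta(b)/\sqrt{\log n}$, which gives the second inequality of Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We use two standard facts.

First, integrate the relative deviation bound of Vapnik and Chervonenkis (see [25, Section 5]). For a family of sets of VC dimension at most $d$, and the empirical measure $\hat\mu$ of $m$ independent draws from $\mu$, this gives

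$$\mathbb E\sup_A\big(\mu(A)-2\hat\mu(A)\big)_+\le\frac{Cd\log(2m)}m. \tag{7}$$

Second, the frequency $\hat\rho$ of an event of probability $\rho$ in $a$ independent trials satisfies, with probability at least $1-2e^{-\xi}$,

$$\rho\le2\hat\rho+8\xi/a\qquad\text{and}\qquad\hat\rho\le2\rho+8\xi/a. \tag{8}$$

### B.1 The Teacher on Clean Data

**Lemma 3** (cf. [10]). *Let $m\le a$. Train the $m$-teacher on $a$ independent examples from $Q$, and draw $(x,y)\sim Q$ independently. The probability that more than a quarter of the students fail to output $y$ at some common point $z\in U(x)$ is at most*

$$C\big(\mathrm{opt}(Q)+d\log(2m)/m\big).$$

*Proof.* Pool the training and test examples as $(x_i,y_i)$, $0\le i\le a$, and condition on the pool. Call $i$ bad if the stated event holds when $i$ is the test example and the others form the training set. For bad $i$, let $z_i$ be a witness. Otherwise let $z_i=x_i$.

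Draw a sequence $I$ of $m$ uniform indices from the whole pool, and let $h_I$ be its student. The sequence avoids $i$ with probability at least $(1-\frac1{a+1})^a\ge1/e$. Conditional on this, $h_I$ is a uniform student of the teacher trained without $i$. Therefore

$$\frac{\#\{\text{bad }i\}}{a+1}\le4e\;\mathbb E_I\,\frac{\#\{i:h_I(z_i)\ne y_i\}}{a+1}.$$

The points $z_i$ do not depend on $I$, and the sets $\{i:h(z_i)\ne y_i\}$ have VC dimension at most $d$. So (7) applies to them.

The empirical error of $h_I$ on the pairs $(z_i,y_i)$, $i\in I$, is at most its empirical robust risk on the sampled examples. That is at most the empirical robust risk of any fixed $h\in\mathcal H$, whose expectation over $I$ and the pool is $R_Q(h)$. By exchangeability, the expected fraction of bad indices is the probability in the lemma. ∎

Lemma 3 bounds the expected risk of Step 1 by $C(\mathrm{opt}(D)+d\log n/n_c)$.

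In Step 2, at most a fraction $\eta m\le1/8$ of the students use a replaced entry. A vote share of $3/4$ on $S$ thus remains at least $5/8$ on $T$. The expected risk of Step 2 is at most

$$C\big(\mathrm{opt}(D)+(\eta d+d/n)\log n\big). \tag{9}$$

### B.2 The List Contains a Good Teacher

We now analyze Steps 3–5. Condition on $S$ and $T$. Let $J=\{i:T_i=S_i\}$, and let $Q$ be the empirical distribution of $(S_i)_{i\in J}$.

Each $I_j$ has all its entries in $J$ with probability at least $(1-\eta)^m\ge e^{-2\eta m}$. Conditional on this, $T_{I_j}\sim Q^m$. By Lemma 3 and Markov's inequality, with conditional probability at least $1/2$,

$$R_Q(G_j)\le\alpha:=C\big(\mathrm{opt}(Q)+d\log n/m\big).$$

By the choice of $L$, with probability at least $1-1/n$ some index $j_*$ has both properties. Then $T_{I_{j_*}}=S_{I_{j_*}}$, and

$$R_S(G_{j_*})\le\alpha+\eta,\qquad R_T(G_{j_*})\le\alpha+\eta. \tag{10}$$

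For each fixed $h\in\mathcal H$ we have $\mathrm{opt}(Q)\le\frac87R_S(h)$. Hence

$$\mathbb E\alpha\le C\big(\mathrm{opt}(D)+d\log n/m\big). \tag{11}$$

We will also use $\ln(Ln)\le C(\eta m+\log n)$.

### B.3 Few Poisons Carry Few Bits

Fix an integer $r\ge0$. Let $\mathcal G_j^r$ be the set of $m$-teachers of all sequences in $\mathcal Z^m$ that differ from $S_{I_j}$ in at most $r$ entries. Its size is at most $(m2^b+1)^r$.

This set is determined by $I_j$ and $S_{I_j}$, and does not depend on the attacker's choices. Conditional on $I_j$ and $S_{I_j}$, the other entries of $S$ are independent draws from $D$, and there are at least $n/2$ of them.

Apply (8) to these entries and take a union bound over $j$ and $\mathcal G_j^r$. With probability at least $1-2/n$,

$$R_D(G)\le4R_S(G)+\frac{C\,(rb+\ln(Ln))}n\qquad\text{for all }G\in\bigcup_j\mathcal G_j^r. \tag{12}$$

Here we used $b\ge\log n$.

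### B.4 Selection without Fresh Data

Take $r=\lceil6\eta m+\log(Ln)\rceil\le C(\eta m+\log n)$. The sequences $I_j$ are independent of $(S,T)$. By (4) and a union bound, with probability at least $1-1/n$ every $I_j$ has at most $r$ entries outside $J$. In that case $G_j\in\mathcal G_j^r$ for every $j$.

By (10), the output of Step 4 satisfies

$$R_S(\hat h)\le R_T(\hat h)+\eta\le\alpha+2\eta.$$

Combine this with (11) and (12), and recall that $N=n/b$ in this step. The failure events contribute $O(1/n)$, so

$$\mathbb E\,R_D(\hat h)\le C\Big(\mathrm{opt}(D)+\eta+\frac{d\log n}m+\frac{\eta m+\log n}N\Big). \tag{13}$$

### B.5 Selection with Fresh Data

In Step 5 we have $N=n_f$. Let $\beta=\Pr_D[f(x)\ne y]$ be the clean error of the infected model. The ordinary error of $f$ on $S$ is within $2\eta$ of the best in $\mathcal H$. By (7),

$$\mathbb E\beta\le C\big(\mathrm{opt}(D)+\eta+d\log n/n\big).$$

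Define

$$\rho(G)=\Pr_{(x,y)\sim D}\big[\exists z\in U(x):G(z)\ne f(x)\big].$$

Then $|\rho(G)-R_D(G)|\le\beta$ for every $G$.

Before poisoning, the fresh inputs are independent of $f,G_1,\dots,G_L$. With probability at least $1-2/n$, (8) therefore holds for all the events defining $\rho(G_j)$, with $\xi=\ln(Ln)$. Poisoning the fresh set changes each empirical frequency by at most $\eta$. Hence the selected teacher satisfies

$$\rho(\hat h)\le4\rho(G_{j_*})+4\eta+24\ln(Ln)/n_f.$$

Since $G_{j_*}\in\mathcal G^0_{j_*}$, (10) and (12) with $r=0$ give

$$R_D(G_{j_*})\le4(\alpha+\eta)+C\ln(Ln)/n.$$

Combining these bounds, taking expectations and using $m,n_f\le n$ gives (13) again.

### B.6 Completing the Proof

The choice of $m$ in Step 3 gives

$$\frac{d\log n}m+\frac{\eta m}N\le\frac{3d\log n}n+2\sqrt{\frac{\eta d\log n}N}+\frac\eta N.$$

Thus (13) implies (3).

Since $N\le n_f+n/b\le2N$, the quantity $\Delta(b)$ is within a constant factor of $\min\{\eta d,\sqrt{\eta d/N}\}$. There are two cases.

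- If $\eta dN<1$, this minimum is $\eta d$, and we use (9).
- If $\eta dN\ge1$, it is $\sqrt{\eta d/N}$, which is at least $1/N$, and we use (3).

In either case the expected risk is at most $C\big(\mathrm{opt}(D)+(\eta+d/n+\Delta(b))\log n\big)$. Step 1 handles the case where $d/n_c$ is smaller, and risk never exceeds 1. This proves Theorem 2. ∎

## References

[1] Z. Niu, Y. Sun, Q. Miao, R. Jin, G. Hua. Towards unified robustness against both backdoor and adversarial attacks. arXiv:2405.17929, 2024.

[2] T. Gu, B. Dolan-Gavitt, S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

[3] A. Nguyen, A. Tran. Input-aware dynamic backdoor attack. NeurIPS, 2020.

[4] Y. Li, X. Lyu, N. Koren, L. Lyu, B. Li, X. Ma. Neural attention distillation: Erasing backdoor triggers from deep neural networks. ICLR, 2021.

[5] D. Wu, Y. Wang. Adversarial neuron pruning purifies backdoored deep models. NeurIPS, 2021.

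[6] N. S. Manoj, A. Blum. Excess capacity and backdoor poisoning. NeurIPS, 2021.

[7] A. Khaddaj et al. Rethinking backdoor attacks. ICML, 2023.

[8] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

[9] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[10] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

[11] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

[12] M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM Journal on Computing, 1993.

[13] N. Bshouty, N. Eiron, E. Kushilevitz. PAC learning with nasty noise. Theoretical Computer Science, 2002.

[14] G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

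[15] S. Hanneke, A. Karbasi, M. Mahmoody, I. Mehalel, S. Moran. On optimal learning under targeted data poisoning. NeurIPS, 2022.

[16] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[17] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548, 2024.

[18] G. Blanc, J. Lange, A. Malik, L.-Y. Tan. On the power of adaptivity in statistical adversaries. COLT, 2022.

[19] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. FOCS, 2023.

[20] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. arXiv:2509.05137, 2025.

[21] M. Fischler, R. Bolles. Random sample consensus. Communications of the ACM, 1981.

[22] Y. Carmon, A. Raghunathan, L. Schmidt, P. Liang, J. Duchi. Unlabeled data improves adversarial robustness. NeurIPS, 2019.

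[23] B. Bloom. Space/time trade-offs in hash coding with allowable errors. Communications of the ACM, 1970.

[24] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.

[25] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. ESAIM: Probability and Statistics, 2005.
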